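\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SDS}{\mathrm{SDS}}
\newcommand{\PT}{\mathrm{PT}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\quad}
\newcommand{\pf}{\par\smallskip\noindent\textit{Proof.}\quad}
\newcommand{\eop}{\hfill$\square$\par}

\begin{document}

\noindent{\LARGE\bf A Short Proof of Yao's Termination Theorem\\[1mm]
for Successive Difference Substitution}

\vspace{6mm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\quad
Yao proved that successive difference substitution, based on the column
stochastic matrix $T_n$, terminates positively for every form that is
positive definite on $\R^n_+$, and terminates negatively exactly for the
forms that take a negative value there. We derive both statements from one
elementary lemma. If a form of degree $d$ lies coefficientwise between two
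multiples of $(x_1+\cdots+x_n)^d$, then after one substitution it lies between
two multiples whose gap is $1-n^{-d}$ times the old one. The proof needs no
infinite products of matrices, diameters of simplices, polar forms or
remainder estimates.

\smallskip
\noindent{\small\textbf{Keywords:} successive difference substitution,
termination, column stochastic matrix, positive semi-definite form}

\noindent{\small\textbf{MSC(2000):} 68T15, 26D05}

\section{Introduction}

One way to prove a polynomial inequality in nonnegative variables is to order
the variables, take their consecutive differences as new variables, and check
that no coefficient is negative. Yang [1] made the repetition of this step into
a general method, successive difference substitution (SDS). Yao [2] weighted
the differences, using the matrix
\[
T_n=\begin{bmatrix}
1&\frac12&\cdots&\frac1n\\
0&\frac12&\cdots&\frac1n\\
\vdots&\ddots&\ddots&\vdots\\
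0&\cdots&0&\frac1n
\end{bmatrix},
\]
and proved the termination theorem stated below.

Yao's proof combines infinite products of stochastic matrices with the fact
that repeated barycentric subdivision produces arbitrarily small simplices.
Hou, Xu and Shao [3] removed the infinite products. They expand the form about
a vertex of a small simplex and show that the remainder is small. They write
this out for three variables, and Hou and Shao [4] give explicit estimates for
any number of variables. Chen, Huang and Qi [5] treat arbitrary fine simplicial
partitions by the uniform continuity of the polar form. Together with the
diameter estimate for barycentric subdivision, theirs is the shortest earlier
route that we know. Related certificates for forms on all of $\R^n$ appear
in [6].

The arguments based on [2]--[5] have two stages: the simplices become small,
and on a small simplex the coefficients are governed by the values of the form.
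We replace both stages by one inequality between coefficients.

Write $X=(x_1,\dots,x_n)^T$ and $s=x_1+\cdots+x_n$. For real polynomials $g,h$,
write $g\preceq h$, or $h\succeq g$, if $h-g$ has no negative coefficient. A
\emph{form} is a real homogeneous polynomial in $X$. A matrix is \emph{column
stochastic} if its entries are nonnegative and each column has sum $1$.

\head{Main Lemma.}{\itshape Let $B$ be an $n\times n$ column stochastic matrix
with a row whose entries are all at least $\delta>0$. Let $g$ be a form of
degree $d$, and let $a,b$ be real numbers with $as^d\preceq g\preceq bs^d$.
Then there are real numbers $a',b'$ such that
\[
a's^d\preceq g(BX)\preceq b's^d,\qquad b'-a'=(1-\delta^d)(b-a).
\]}

The idea behind the lemma is classical. Averaging by a stochastic matrix
shrinks the gap between a maximum and a minimum, provided that one entry gets
positive weight in every average. This is the argument of Markov and Doeblin
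(see [7]), and Yao applies a version of it to the rows of his matrix products.
The hypothesis on $g$ says that its Bernstein coefficients lie in $[a,b]$. It is
known that subdivision acts on Bernstein coefficients by stochastic matrices
(see [8] for one variable), and contraction arguments of this kind are used in
the theory of curve subdivision of Micchelli and Prautzsch [9]. Our
contribution is to apply the argument directly to the substituted form, and to
observe that Yao's whole theorem follows. No result of these works is assumed.

\head{Definition 1.1.}{\itshape A form $f$ is positive semi-definite
{\upshape(PSD)} if $f\geq0$ on the nonnegative orthant $\R^n_+$. It is positive
definite {\upshape(PD)} if $f>0$ on $\R^n_+\setminus\{0\}$.}

\head{Theorem 1 (Yao [2]).}{\itshape Let $f$ be a form, and consider its
sequence of SDS sets based on $T_n$ {\upshape(Definitions 3.1--3.3)}.

$1^\circ$ $f$ is PSD if and only if the sequence is positively terminating or
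not terminating.

$2^\circ$ $f$ is not PSD if and only if the sequence is negatively terminating.

$3^\circ$ If $f$ is PD, the sequence is positively terminating.}

\medskip
We prove the Main Lemma in Section 2, recall the definitions of SDS in
Section 3, and prove Theorem 1 in Sections 4.1 and 4.2. Section 4.3 contains two
complements, on which the proof does not depend. Section 5 compares the proof
with the earlier ones.

\section{The Coefficient Order and the Proof of the Main Lemma}

\subsection{The coefficient order}

Sums and products of polynomials with nonnegative coefficients again have
nonnegative coefficients. This gives the three rules that we use.

\begin{itemize}
\item If $g\preceq h$, then $g(Y)\leq h(Y)$ for all $Y\in\R^n_+$.
\item If $g\preceq h$ and $B$ has nonnegative entries, then
$g(BX)\preceq h(BX)$.
\item If $0\preceq g\preceq h$, then $g^d\preceq h^d$, as one sees by expanding
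$(g+(h-g))^d$.
\end{itemize}

\subsection{Proof of the Main Lemma}

Suppose that the entries of row $k$ of $B$ are at least $\delta$, and let $c$ be
the coefficient of $x_k^d$ in $g$. The forms $g-as^d$ and $bs^d-g$ have
nonnegative coefficients. In particular $a\leq c\leq b$, and keeping only the
terms in $x_k^d$ gives
\[
g-as^d\succeq(c-a)x_k^d,\qquad bs^d-g\succeq(b-c)x_k^d .
\]
Now substitute $BX$ for $X$. This leaves $s$ unchanged, because the columns of
$B$ have sum $1$. It replaces $x_k$ by a linear form $\ell\succeq\delta s$, so
that $\ell^d\succeq\delta^ds^d$. Hence
\[
g(BX)-as^d\succeq(c-a)\delta^ds^d,\qquad
bs^d-g(BX)\succeq(b-c)\delta^ds^d .
\]
Take $a'=a+(c-a)\delta^d$ and $b'=b-(b-c)\delta^d$.\eop

\section{Basic Notions of Difference Substitution}

The following notions are those of [2].

\head{Definition 3.1.}{\itshape Let $\PT_n$ be the set of the $n!$ matrices
obtained by permuting the rows of $T_n$. The SDS sets of a form $f$ are
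\[
\SDS^{(m)}(f)=\{f(B_1B_2\cdots B_mX):\ B_1,\dots,B_m\in\PT_n\},
\qquad m=1,2,\dots
\]}

\head{Definition 3.2.}{\itshape A form $g$ is trivially positive if
$g\succeq0$, and trivially negative if $g(1,\dots,1)<0$.}

\head{Definition 3.3.}{\itshape The sequence of SDS sets is positively
terminating if one of the sets contains only trivially positive forms. It is
negatively terminating if one of the sets contains a trivially negative form.
It is not terminating if neither happens.}

\medskip
By homogeneity, the sign of a form on $\R^n_+$ is determined by its values on
the simplex $\Delta_n=\{Y\in\R^n_+:s(Y)=1\}$. The next lemma is the standard
observation on which difference substitution rests.

\head{Lemma 3.1.}{\itshape For every form $f$ and every $m\geq1$,
\[
f(\Delta_n)=\bigcup_{g\in\SDS^{(m)}(f)}g(\Delta_n).
\]}

\pf By induction on $m$, it suffices to show that
$\Delta_n=\bigcup_{B\in\PT_n}B\Delta_n$. Each $B\in\PT_n$ is column stochastic,
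so $B\Delta_n\subseteq\Delta_n$. Conversely, let $Z\in\Delta_n$. List its
coordinates in decreasing order as $w_1\geq\cdots\geq w_n$, put $w_{n+1}=0$, and
set $y_j=j(w_j-w_{j+1})\geq0$. Then $T_nY=(w_1,\dots,w_n)^T$. So $Z=BY$ for some
$B\in\PT_n$, and $s(Y)=s(Z)=1$.\eop

\section{Proof of the Main Result}

Let $f$ have degree $d$, and let $H$ be the largest absolute value of its
coefficients. Put
\[
\mu=\min_{\Delta_n}f,\qquad \varepsilon_m=2H(1-n^{-d})^m,
\]
so that $\varepsilon_m\to0$. Every monomial of degree $d$ has coefficient at
least $1$ in $s^d$, and hence $-Hs^d\preceq f\preceq Hs^d$.

Each matrix in $\PT_n$ has the row $(1,\frac12,\dots,\frac1n)$, so the Main Lemma
applies with $\delta=1/n$. Applying it $m$ times, we find for each
$g\in\SDS^{(m)}(f)$ a number $a$ with
$as^d\preceq g\preceq(a+\varepsilon_m)s^d$. Evaluation at $Y\in\Delta_n$ gives
$a\leq g(Y)\leq a+\varepsilon_m$. Therefore
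\begin{equation}\label{key}
\bigl(g(Y)-\varepsilon_m\bigr)s^d\ \preceq\ g\ \preceq\
\bigl(g(Y)+\varepsilon_m\bigr)s^d
\qquad\text{for all }g\in\SDS^{(m)}(f),\ Y\in\Delta_n .
\end{equation}

\subsection{Proof of parts $1^\circ$ and $2^\circ$}

We start with $2^\circ$. If $f$ is not PSD, then $\mu<0$, and we choose $m$ with
$\varepsilon_m<-\mu$. By Lemma 3.1, $g(Y)=\mu$ for some $g\in\SDS^{(m)}(f)$ and
$Y\in\Delta_n$. By the right half of \eqref{key}, all coefficients of $g$ are
negative, so $g$ is trivially negative. Conversely, if $g$ belongs to an SDS set,
then $g(1,\dots,1)$ is a value of $f$ on $\R^n_+$. So negative termination
implies that $f$ is not PSD.

For $1^\circ$, let $f$ be PSD. By $2^\circ$ the sequence is not negatively
terminating, so it is positively terminating or not terminating. Conversely,
$f$ is PSD in the first case by Lemma 3.1, and in the second case by
$2^\circ$.\eop

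\subsection{Proof of part $3^\circ$}

If $f$ is PD, then $\mu>0$, and we choose $m$ with $\varepsilon_m<\mu$. By
Lemma 3.1, every $g\in\SDS^{(m)}(f)$ satisfies $g(Y)\geq\mu$ on $\Delta_n$. By the
left half of \eqref{key}, all its coefficients are positive. This completes the
proof of Theorem 1.\eop

\subsection{The number of steps, and other substitution matrices}

When $\mu\neq0$, the proof above gives termination at every level
$m\geq n^d\ln(2H/|\mu|)$. The estimates of Hou and Shao [4] decay at the faster
rate $(1-1/n)^m$. The same comparison of coefficients recovers that rate if it
is applied to the whole product $B_1\cdots B_m$ at once.

\head{Proposition 4.1.}{\itshape Let $n\geq2$ and $d\geq1$. Then \eqref{key} also
holds with $\varepsilon_m=2dH(1-1/n)^m$. Consequently, suppose that $\mu\neq0$ and
$m\geq n\ln(2dH/|\mu|)$. If $\mu>0$, every member of $\SDS^{(m)}(f)$ has all its
coefficients positive. If $\mu<0$, some member has all its coefficients
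negative.}

\pf Put $e=(1,\dots,1)$ and $r=(1-1/n)^m$. We claim that a product $M$ of $m$
matrices from $\PT_n$ can be written as $M=Ue+N$, where $U\in\R^n_+$ is a column
with $s(U)=1-r$ and $N$ has nonnegative entries. For $m=0$ take $U=0$. Suppose
the claim holds for $M$, so that the columns of $N$ have sum $r$. Let $B\in\PT_n$
have $(1,\frac12,\dots,\frac1n)$ as its $k$th row, and let $N_k$ be the $k$th
column of $N$. Since $eB=e$, we have entrywise
\[
MB=Ue+NB\geq\bigl(U+\tfrac1nN_k\bigr)e .
\]
The column $U+\frac1nN_k$ has sum $1-r(1-1/n)$, which proves the claim.

For any form $h\succeq0$ of degree $d$, expansion gives
$h(MX)=h(sU+NX)\succeq h(U)s^d$. Applied to $h_1=Hs^d+f$ and $h_2=Hs^d-f$, this
yields
\[
\bigl(-H+h_1(U)\bigr)s^d\preceq f(MX)\preceq\bigl(H-h_2(U)\bigr)s^d .
\]
The gap between the two multiples is $2H-2H(1-r)^d\leq2dHr$, and \eqref{key}
follows as before. Finally $r<\exp(-m/n)$, so the condition on $m$ gives
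$\varepsilon_m<|\mu|$, and Sections 4.1 and 4.2 apply.\eop

\medskip
Yao also states an extension of Theorem 1 to \emph{column stochastic mean
matrices}. These are the column stochastic matrices $R$ such that
$[\min(\beta R),\max(\beta R)]$ is strictly contained in $[\min\beta,\max\beta]$
for every nonconstant nonnegative row vector $\beta$. The Main Lemma covers this
case too.

\head{Proposition 4.2.}{\itshape Let $n\geq2$, and let $R_1,\dots,R_q$ be
$n\times n$ column stochastic mean matrices with
$\Delta_n=\bigcup_iR_i\Delta_n$. Then Theorem 1 holds with $\{R_1,\dots,R_q\}$ in
place of $\PT_n$.}

\pf Any two columns of a mean matrix $R$ are both positive in some row.
Otherwise the indicator vector $\beta$ of the support of one of them would be
nonconstant, and $\beta R$ would contain both $0$ and $1$.

We claim that a product $M$ of $t\leq n-1$ mean matrices has a set $J$ of at most
$n-t$ rows in which every column has a positive entry. For $t=0$ take all rows.
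To pass from $M$ to $RM$, choose for each $j\in J$ a row in which column $j$ of
$R$ is positive. If $|J|\geq2$, use the same row for two of the indices. The
chosen rows serve for $RM$, and there are at most $\max(1,|J|-1)$ of them. This
proves the claim.

Thus each of the finitely many products of $n-1$ matrices $R_i$ has a positive
row. Let $\delta>0$ be a lower bound for the entries of these rows. For
$m=p(n-1)$, the Main Lemma gives \eqref{key} with
$\varepsilon_m=2H(1-\delta^d)^p$, which tends to $0$ as $p\to\infty$. Lemma 3.1
holds by the covering hypothesis. Sections 4.1 and 4.2 now apply, with $m$ chosen
among the multiples of $n-1$.\eop

\section{Comparison with Earlier Proofs and an Example}

All the proofs use the covering of $\Delta_n$ in Lemma 3.1. Table 1 lists their
other ingredients. In [5] small diameter is a hypothesis, so it has to be
verified for barycentric subdivision in order to obtain Theorem 1.

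\begin{center}
\textbf{Table 1}\\[1mm]
{\small
\begin{tabular}{|l|c|c|c|c|}\hline
Ingredient & [2] & [3] & via [5] & This paper\\ \hline
Contraction of a max--min gap & yes & no & no & yes\\ \hline
Infinite products of matrices & yes & no & no & no\\ \hline
Diameters of the subdivisions & yes & yes & yes & no\\ \hline
Passage from a small simplex & uniform & expansion with & continuity of & none\\
to the coefficients & convergence & a remainder & the polar form & \\ \hline
Neighborhood argument for $2^\circ$ & yes & yes & yes & no\\ \hline
\end{tabular}}
\end{center}

Our proof of Theorem 1 takes only two facts from analysis: $f$ has a minimum on
$\Delta_n$, and $(1-n^{-d})^m\to0$. Parts $2^\circ$ and $3^\circ$ come from the two
halves of the single inequality \eqref{key}. Since $\varepsilon_m$ is the same for
all members of $\SDS^{(m)}(f)$, no separate argument is needed to make all
branches stop at a common level.

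\head{Example 1.} The factor $1-n^{-d}$ for a single substitution cannot be
improved. Let $n\geq2$, $d\geq1$ and $g=x_1^d$, so that $0\preceq g\preceq s^d$. In
\[
g(T_nX)=\Bigl(x_1+\frac{x_2}{2}+\cdots+\frac{x_n}{n}\Bigr)^d
\]
the coefficients of $x_1^d$ and $x_n^d$ are $1$ and $n^{-d}$. Hence
$a's^d\preceq g(T_nX)\preceq b's^d$ forces $b'-a'\geq1-n^{-d}$.

\end{document}
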